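# List-Decodable Computation at Capacity: Arbitrary Programs, a Mobile Byzantine Majority, and a Sublinear Master

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folded Lagrange coded computing makes a Byzantine worker as cheap as a straggler. It applies to one batch evaluation of a low-degree polynomial, and it needs a master that holds the dataset and decodes every result. We remove both restrictions. Consider $N$ workers with $m$ bits each and an unbounded adversary who, in every round, sees all their data, erases any $S$ workers and overwrites any $A$. We show how to run an arbitrary program on $(N-S-A-\epsilon N)m$ bits, even when the adversary holds 99% of the workers. The trusted master reads only a vanishing part of the state in each round. For programs of quasi-polynomial depth, the share size $m$, the slowdown and the master's total time per round can all be $N^{o(1)}$. When $m\ge N^{\Omega(1)}$, the slowdown is polylogarithmic. The rate $1-(S+A)/N$ is optimal, and if the adversary can see the master's memory, the optimal rate drops to $\max\{1-(S+2A)/N,0\}$. A second scheme, with polynomially small rate, needs only a polylogarithmic master. The main idea is that the master can spend its side information to compute fresh, secret side information about the next state.

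## I. Introduction

Coded computing protects a distributed computation against slow and malicious workers by giving them encoded data. Suppose that each of $N$ workers stores a $1/K$ fraction of a dataset, and that $S$ of them are stragglers and $A$ are Byzantine. Without a privacy requirement, Lagrange coded computing (LCC) [1] evaluates a polynomial of degree $D$ on the dataset when $N\ge (K-1)D+S+2A+1$. The factor 2 comes from unique decoding. Soleymani, Ali, Mahdavifar and Avestimehr [2] removed it. In their folded scheme (FLCC), the master list-decodes the results and selects the true outcome using a few evaluations that it computes itself. The threshold becomes $N\approx KD+S+A$.

These extra evaluations are cheap, but the master is not small. It holds the dataset, reads all results and decodes them. For a deep computation, either $D$ becomes prohibitive or the whole state passes through the master every few layers. The reliable component must then process as much data as the entire system. Fault-tolerant computation [3]–[6] avoids such a component by keeping the state encoded throughout, but it cannot survive an adversarial majority.

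This raises the following question: can an arbitrary computation be sustained at the list-decoding limit by a master that is negligible in every respect? There are two obstacles. The side information must describe an intermediate state that no reliable party holds. Moreover, once it is announced, the adversary can forge states consistent with it, so it must be replaced in every round.

We show that the answer is yes. The master acts as one more worker, placed at a secret position in the code. It announces its side information only after the adversary has acted. This lets every reader decode small parts of the current state and compute small parts of the next one. The master does the same at a new secret position, and the result is its next side information.

### A. Our contributions

The adversary is computationally unbounded and *mobile*: it chooses new workers in every round [7]. It sees everything except the inside of the master. Write $M=Nm$ for the total storage. The asymptotic costs below are for at most quasi-polynomial depth and inverse error probability.

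1) We run any program on $Km$ bits whenever
$$N\ \ge\ K+S+A+\epsilon N$$
(Theorem 3). No degree appears in this threshold. For any $r$ such that $m\ge M^{3/r}(\log M)^{O(r)}$, the slowdown is $(\log M)^{O(r)}$. The master spends time $M^{3/r}(\log M)^{O(r)}$ per round, including all reading and decoding, and keeps $(\log M)^{O(r)}$ bits between rounds.

2) We give a second scheme, for programs on $N^{1-\zeta}$ bits, in which the master and all workers use polylogarithmic time per round (Theorem 4). It tolerates any constant fraction of faulty workers below one.

3) We determine the capacity with and without secrecy (Theorem 5). For a master with $o(M)$ bits of memory, it is $1-(S+A)/N$ if that memory is hidden. If the memory is visible, it is $\max\{1-(S+2A)/N,0\}$, which can be attained with no master at all.

4) Our main tool is a local decoder whose side information may itself be partly wrong (Theorem 1). It necessarily fails on some parts of the state, and these failures feed into both the next state and the next side information. We prove that they do not accumulate (Theorem 2).

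Unlike FLCC, our schemes use many rounds, let workers read one another's results, and do not provide data privacy.

### B. Related work

Trusted local computations are also used in [8], [9], for replicated tasks and a fixed set of adversaries. Supervised distributed computing [10] tolerates an adversarial majority with a lightweight supervisor, but relies on lightweight verification of the individual tasks. Recent algorithms decode unfolded Reed–Solomon codes up to capacity [11]. They do not change the amount of data that the master of [2] must process.

Computation on encoded states was developed in [3], [4]. The closest work on the computing side is that of Anshu *et al.* [5], who tolerate $M^{1-o(1)}$ adversarial errors per step by processing tensor Reed–Solomon codes one direction at a time. A constant fraction is tolerated in [6], even for quantum circuits. These works use small gates and no trusted party, whereas our workers perform a longer local computation between attacks. Coded state machines [12] need an honest majority, and [13] treats crash faults using locally decodable codes. To our knowledge, no earlier scheme runs general programs against a mobile Byzantine majority with a sublinear trusted party and no computational assumption.

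Side information for list decoding goes back to [14], [15], and small secret fingerprints of an untrusted memory to [16]. We use folded Reed–Solomon (FRS) codes [17], the decoder of Guruswami and Wang [18], and pruning by random symbols as in [2], [19]. The recursion in Theorem 1 follows the tensor decoders of Gopalan, Guruswami and Raghavendra [20] and of Hemenway, Ron-Zewi and Wootters [21]. As in [21], we combine it with the expander construction of [22]. The decoder in Theorem 4 follows Sudan, Trevisan and Vadhan [23]. These local decoders, and later ones such as [24], concern one fixed codeword and enumerate the possible advice. What is new here is that the correct advice is regenerated, secretly and throughout the computation, from a changing and corrupted state.

Section II gives background, and Section III defines the model. Section IV develops the decoder. Section V presents the schemes, Section VI proves optimality, and Section VII concludes.

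## II. Background

We write $[n]=\{1,\dots,n\}$. We use the standard facts that univariate multipoint evaluation, interpolation, and unique decoding of Reed–Solomon codes take a quasi-linear number of field operations [25], [26].

### A. List recovery of FRS codes

Let $\gamma\in\mathbb F$ have order at least $nf$. The FRS encoding of a polynomial $p$, with $n$ symbols and folding $f$, has $i$-th symbol
$$p[i]=\big(p(\gamma^{(i-1)f+a})\big)_{0\le a<f}.$$
We need the decoder of [18] with affine spaces as inputs. Its proof is included in the Appendix.

**Lemma 1.** *Let $h\le nf$ and $s\in[f]$. Let $\mathcal L_1,\dots,\mathcal L_n\subseteq\mathbb F^f$ be affine spaces of dimension less than $\ell$, possibly empty. In $O((\ell nf)^3)$ field operations one can find an affine space of dimension less than $s$, possibly empty, that contains every $p$ of degree less than $h$ satisfying $p[i]\in\mathcal L_i$ for at least*
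$$\frac{\ell n}{s}+\frac{h}{f-s+1}$$
*indices $i$.*

### B. Samplers

**Lemma 2.** *For all $n'$ and $d\ge3$ there are permutations $\pi_1,\dots,\pi_d$ of $[n']$ with the following property. If $\chi:[n']\to[0,2]$ has mean $\bar\chi$ and $\eta>0$, then $\frac1d\sum_i\chi(\pi_i(v))>\bar\chi+\eta$ for at most a $4/(\eta^2d)$ fraction of $v\in[n']$.*

*Proof.* By [27, Theorem 1.1], some sum of $d$ permutation matrices has norm at most $2\sqrt{d-1}$ on vectors of mean zero. Since $\chi$ has variance at most 1, the averages have variance at most $4/d$. Apply Chebyshev's inequality. ∎

Such permutations can be found in polynomial time [28].

## III. System Model

A *program* on $k$ bits of depth $\Delta$ is a sequence of $\Delta$ layers. Each layer applies arbitrary maps $\{0,1\}^2\to\{0,1\}^2$ to disjoint pairs of bits. NAND and copying are allowed, so this captures all Boolean circuits. The number $k$ counts both data and workspace, and the output is the final $k$-bit string.

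Before the input is known, the program is compiled into public read-only tables. These play the role of the wiring in a fault-tolerant circuit. The owner of the input encodes it once, gives an $m$-bit string to each of the $N$ workers and a private state to the master, and leaves. Each round then has four phases.

1) Every worker posts its string.
2) The adversary erases the strings of at most $S$ workers and replaces those of at most $A$ workers. It may give different replacements to different readers.
3) After these choices are fixed, the master broadcasts a message.
4) Every worker computes its next string, and the master updates its private state. They use the broadcast and have random access to the tampered strings. Workers retain nothing else.

In the last round, one more reader, the *user*, computes the output from the broadcast and the tampered strings. A worker that misbehaves in phase 4 is modeled by replacing its next string.

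The adversary knows the tables, the input, and everything posted or broadcast so far. It does not see the master's state or coins, or which positions the master reads. A scheme has *error* at most $\beta$ if, for every input and every adversary, the output is correct with probability at least $1-\beta$. Its *rate* is $k/M$, where $M=Nm$. Time is measured in bit operations on a random-access machine and includes every bit read. We assume $S+A\le N$.

## IV. Local List Decoding with Side Information

### A. The code

Fix $\eta\le1/9$ with $1/\eta$ an integer, a fault fraction $\rho\in[0,1-9\eta]$, and integers $2\le r\le\lambda$. Constants in $O(\cdot)$ may depend on $\eta$. Put
$$\ell=\frac1\eta,\quad \delta=\frac\eta r,\quad s=\frac{4\ell}\delta,\quad u=\frac{8s}\delta,\quad \theta=\frac1{8u},\quad f=u^2,\quad d=\left\lceil\frac{f^r}{(1-\rho-4\eta)\ell^2}\right\rceil .$$
Thus $f\le\lambda^{O(1)}$ and $d\le\lambda^{O(r)}$. Let $h\ge f/\delta$ be a power of two and let $n=\lceil h/((1-\delta)f)\rceil$, so that
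$$(1-2\delta)nf\le h\le(1-\delta)nf. \tag{1}$$
Let $\mathbb F=\mathbb F_{2^\lambda}$, and assume that $\gamma\in\mathbb F$ has order at least $\max\{nf,d\ell^2\}$. Split $\gamma^0,\dots,\gamma^{nf-1}$ into $n$ consecutive runs $I_1,\dots,I_n$ of length $f$.

**Definition 1.** A *state* is a tuple $w=(w_0,\dots,w_{J-1})$ of $J\ge h^2$ polynomials in $\mathbb F[X_1,\dots,X_r]$, each of degree less than $h$ in every variable. For $x\in[n]^r$, the *block* $w[x]$ consists of their values on $I_{x_1}\times\dots\times I_{x_r}$.

For each polynomial, regard its $f^r$ values in the block as the coefficients of a univariate polynomial, and take the FRS encoding with $d$ symbols and folding $\ell^2$. The $i$-th *piece* of the block consists of the $i$-th symbols of these $J$ encodings.

A state carries $\lambda Jh^r$ bits. By (1) and $\ell^2\le\eta f^r$, the number of bits in all its pieces is
$$\lambda Jn^rd\ell^2\ \le\ \frac{1+\eta}{(1-2\eta)(1-\rho-4\eta)}\,\lambda Jh^r. \tag{2}$$
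In a received word, a block is *damaged* if more than $(\rho+2\eta)d$ of its pieces are wrong or erased.

A *$j$-line* is a set of $n$ points of $[n]^r$ that differ only in coordinate $j$. The evaluation points in the blocks of a $j$-line split into $f^{r-1}$ *threads*, obtained by fixing all variables except $X_j$. On a thread, each polynomial of the state gives an FRS codeword of degree less than $h$, with one symbol in each block.

### B. Decoding a line

For $\xi\in\mathbb F$, the *hash* of a tuple $(v_0,\dots,v_{J-1})$ is $\sum_c\xi^cv_c$. We apply this to states, blocks and pieces. Hashing commutes with encoding, since the same linear encoding is applied to every component.

A *key* consists of a uniform $\xi\in\mathbb F$ and lists $Z_1,\dots,Z_r$. Each list contains $\lambda$ groups of $u$ uniform elements of $[n]$, and all choices are independent. Given an array $\hat w$ of blocks, which need not come from a state, its *side information* consists of the hashes of $\hat w[x]$ for $x\in Z_1\times\dots\times Z_r$. The key and side information have $\lambda^{O(r)}$ bits.

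We next define the set on which decoding may fail. For $E\subseteq[n]^r$, let $\Phi_j(E)$ be the union of all $j$-lines with at least $\theta n$ points in $E$. List the directions in cyclic order as $i_1,\dots,i_r$, with $i_r=j$, and put
$$E^{(0)}=E,\qquad E^{(a)}=\Phi_{i_a}\big(E\cup E^{(a-1)}\big),\qquad \Psi_j(E)=E^{(r)}. \tag{3}$$
The set $\Psi_j(E)$ is a union of $j$-lines and does not depend on the key.

**Theorem 1.** *Fix a state $w$, a received word $y$, an array $\hat w$ and a direction $j$. Let $E$ contain every damaged block of $y$ and every $x$ with $\hat w[x]\ne w[x]$. Draw a random key. There is an algorithm that, given $y$, the key, the side information of $\hat w$ and a $j$-line $L$, runs in time $\lambda^{O(r)}hJ$. Except with probability*
$$r(nf)^{r-1}e^{-\lambda/8}+dn^rJ2^{-\lambda}, \tag{4}$$
*it returns all blocks of $w$ on $L$, simultaneously for every $j$-line $L$ outside $\Psi_j(E)$.*

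*Proof.* Renumber the directions so that the order in (3) is $1,\dots,r$. Write $w_\xi$ for the hash of $w$. Whenever an operation below is undefined, the algorithm uses zero.

*Step 1: candidates for a block.* Hash the received pieces of block $x$. Apply Lemma 1 with $(n,f,h,\ell,s)$ replaced by $(d,\ell^2,f^r,1,\ell)$. The required agreement is at most
$$\eta d+\frac{f^r}{(1-\eta)\ell^2}\le(1-\rho-2\eta)d.$$
We obtain an affine space $\mathcal L_x$ of dimension less than $\ell$ that contains $w_\xi[x]$ whenever $x\notin E$.

*Step 2: candidates for a thread.* Consider a thread of a line in any direction. Project the spaces $\mathcal L_x$ onto its symbols and apply Lemma 1. Since $s/f\le\delta/2$, the required agreement is at most
$$\frac{\delta n}4+\frac{(1-\delta)n}{1-\delta/2}\le(1-\delta/4)n\le(1-\theta)n.$$
We obtain an affine space $W$ of dimension less than $s$. If the line has fewer than $\theta n$ points in $E$, then $W$ contains the restriction of $w_\xi$ to the thread. The space $W$ depends only on $y$ and $\xi$.

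*Step 3: pruning.* Let $\Omega_i=[n]^i\times Z_{i+1}\times\dots\times Z_r$. We define estimates $v_i(x)$ of $w_\xi[x]$ for $x\in\Omega_i$, with $v_0$ given by the side information.

For $x\in\Omega_i$, take the $i$-line through $x$. Its points with $i$-th coordinate in $Z_i$ lie in $\Omega_{i-1}$, and we compute $v_{i-1}$ there recursively. Fix a thread of this line. Each group of $Z_i$ supplies $u$ estimated symbols of the thread. If exactly one element of $W$ matches them, the group votes for that element. Taking the majority vote on each thread defines $v_i$ on the whole line.

Now fix $\xi$, an arbitrary $i$-line outside $E^{(i)}$, and one of its threads. The line has fewer than $\theta n$ points in $E\cup E^{(i-1)}$. Call a group *good* if its positions on the line avoid $E^{(i-1)}$ and no two elements of $W$ agree at all these positions.

The first condition fails with probability at most $u\theta=1/8$. For the second, (1) shows that a nonzero polynomial of degree less than $h$ vanishes on at most $(1-\delta)n$ symbols. Consider the space of differences of elements of $W$ that vanish at all positions sampled so far. While this space is nonzero, each new sample lowers its dimension with probability at least $\delta$. The expected number of samples needed to reach dimension zero is at most $s/\delta=u/8$. By Markov's inequality, the second condition fails with probability at most $1/8$.

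The groups are therefore independently good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $e^{-\lambda/8}$. A union bound over all threads in all directions gives the first term of (4). Outside this event, induction on $i$ shows that $v_i$ is correct on $\Omega_i\setminus E^{(i)}$, because every good group votes for the true polynomial. In particular, we obtain $w_\xi$ on every $r$-line $L$ outside $E^{(r)}$.

*Step 4: recovering the blocks.* Re-encode the hashed blocks on $L$, and keep only those received pieces whose hashes match. Every correct piece is kept. A wrong piece has the correct hash only if $\xi$ is a root of a fixed nonzero polynomial of degree less than $J$. A union bound over all pieces gives the second term of (4).

Suppose that no such collision occurs. Interpolate each block that retains at least $f^r/\ell^2$ pieces. All these blocks are recovered correctly, and they include every block of $L\setminus E$. Each thread now has at least $(1-\theta)nf\ge h$ known values of each polynomial. Interpolation recovers the rest.

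*Running time.* The recursion visits at most $r(u\lambda)^{r-1}$ lines. On each, hashing and Step 1 take time $\lambda^{O(r)}hJ$, and Steps 2 and 3 take time $\lambda^{O(r)}h^3$. Step 4 takes time $\lambda^{O(r)}hJ$ by fast interpolation. The bound follows from $J\ge h^2$. ∎

### C. Failures do not accumulate

The set $\Psi_j(E)$ can be larger than $E$, so a density bound alone cannot control repeated decoding. We use its shape instead. Errors that survive $a$ rounds can be charged to axis-parallel flats of dimension at least $a$, and they never have enough weight to reach dimension $r$.

**Theorem 2.** *Let $j_1,j_2,\dots$ run cyclically through $[r]$. Let $F_t\subseteq[n]^r$ be arbitrary sets with $|F_t|\le4n^r/(\eta^2d)$, and define*
$$G_0=\emptyset,\qquad G_t=\Psi_{j_t}(G_{t-1}\cup F_t).$$
*For every $\tau$, if $F_t=\emptyset$ for all $t>\tau$, then $G_{\tau+r-1}=\emptyset$.*

*Proof.* A *flat* $V\subseteq[n]^r$ is obtained by fixing some coordinates. The others are its *free directions*, and their number is $\dim V$. Consider formal sums $\phi=\sum_Vc_V\mathbf 1_V$ with $c_V\ge0$, and define their weight by
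$$\|\phi\|=\sum_Vc_V(\theta n)^{\dim V-r}.$$
We say that $\phi$ *covers* $E$ if, as a function, it is at least 1 on $E$.

Define a linear operator $\mathsf T_j$ as follows. It fixes $\mathbf 1_V$ if $j$ is free in $V$. Otherwise it maps $\mathbf 1_V$ to $(\theta n)^{-1}\mathbf 1_{V'}$, where $V'$ is obtained by freeing coordinate $j$. This operator preserves weight.

If $\phi$ covers $E$, then $\mathsf T_j\phi$ covers $\Phi_j(E)$. To see this, take a $j$-line $L$ with $|L\cap E|\ge\theta n$. Let $\alpha$ be the total coefficient of the flats containing $L$. Let $\alpha'$ be the total coefficient of the other flats meeting $L$, each of which meets it in one point. Summing $\phi$ over $L\cap E$ gives $|L\cap E|\le\alpha|L\cap E|+\alpha'$. Hence the value $\alpha+\alpha'/(\theta n)$ of $\mathsf T_j\phi$ on $L$ is at least 1.

Following (3), put $\phi^{(0)}=\phi$, $\phi^{(a)}=\mathsf T_{i_a}(\phi+\phi^{(a-1)})$ and $\mathsf R_j\phi=\phi^{(r)}$. The operator $\mathsf R_j$ is linear, multiplies weight by $r+1$, and sends a cover of $E$ to a cover of $\Psi_j(E)$. In every flat occurring in $\mathsf R_j\mathbf 1_V$, the direction $j$ and all free directions of $V$ are free.

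For $t\ge0$ put $\phi_{t,0}=\sum_{x\in F_{t+1}}\mathbf 1_{\{x\}}$. For $a\in[r]$ put
$$\phi_{0,a}=0,\qquad \phi_{t,a}=2\,\mathsf R_{j_t}\phi_{t-1,a-1}\quad(t\ge1).$$
The directions $j_t,\dots,j_{t-a+1}$ are free in every flat of $\phi_{t,a}$. Thus $\phi_{t,r}$ is a constant function, equal to its weight. Since $d\ge\eta^2f^r$ and $f\theta=4r^2/\eta^3$, this constant is at most
$$\frac{4(2r+2)^r}{\eta^2d\,\theta^r}\le\frac4{\eta^4}\Big(\frac{2r+2}{f\theta}\Big)^r\le4\eta^{3r-4}\le1. \tag{5}$$

We claim that $\sum_{a=1}^{r-1}\phi_{t,a}$ covers $G_t$. This holds for $t=0$. If it holds for $t-1$, then $\sum_{a=0}^{r-1}\phi_{t-1,a}$ covers $G_{t-1}\cup F_t$. Applying $2\mathsf R_{j_t}$ shows that $\sum_{a=1}^{r}\phi_{t,a}\ge2$ on $G_t$. By (5), removing the last term leaves at least 1, which proves the claim.

For $t=\tau+r-1$ and $1\le a\le r-1$, the sum $\phi_{t,a}$ is a linear image of $\phi_{t-a,0}=0$. So $G_t$ is covered by zero and is empty. ∎

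## V. Computing at List-Decoding Capacity

### A. Programs as operations on lines

We first express a program through operations that act on one line at a time. This follows the approach of [3], [5], with additional packing to preserve the rate.

Let $g\ge2$ and $b$ be powers of two, let $h=2g$, and work over a field of size $2^\nu\ge h$. Fix a subset $H$ of size $g$. A *register* is a tuple of $b$ polynomials in $r$ variables, of degree less than $h$ in each. A *step* is one of the following operations.

- Set a register to a public register, to a copy of a register with its components permuted, or to the componentwise sum or product of two registers. Products are used only when all individual degrees stay below $h$.
- In one variable $X_j$ of one register, take the quotient or remainder on division by $X_j^g$. Alternatively, evaluate on $H$, permute the values, and interpolate to degree less than $g$.

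Steps of the first kind act pointwise and may be assigned any direction. A step of the second kind has direction $j$. It is a linear map in $X_j$, so it commutes with fixing the other variables. Hence, after a step in direction $j$, the new values on a thread in that direction depend only on the old values on the same thread and on the public tables. They can be computed in quasi-linear time.

**Lemma 3.** *There is an absolute constant $B_0$ such that a layer of a program on $k$ bits can be carried out*

*i) on $B_0$ registers in $(r\log(bh))^{O(1)}$ steps, if $k\le bg^r$;*

*ii) on $B+B_0$ registers in $(2^rB\nu\log(bh))^{O(1)}$ steps, if $k\le B\nu bh^r$.*

*Proof.* Identify $[b]\times H^r$ with $\{0,1\}^a$, factor by factor. A *plane* is a bit vector with this address set. Consider a machine with an even number $P$ of data planes and $O(1)$ scratch planes. Its instructions load a constant plane, add or multiply two planes pointwise, or apply $\mathrm{flip}_i$, which flips bit $i$ of every address.

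This machine carries out a layer in $O(P^2+Pa)$ instructions. Complete the layer with identity gates. Permute the bits so that each pair has a common address in two consecutive planes $v,v'$. Each output plane then has the form $c_0+c_1v+c_2v'+c_3vv'$ with constant planes $c_i$. Finally, undo the permutation.

To implement a permutation, form the $P$-regular bipartite multigraph joining each bit's source address to its destination address. Split it into $P$ perfect matchings. This factors the permutation into three stages: within addresses, within planes, and within addresses. The first and third stages use $O(P^2)$ masked swaps, each of which adds $c(v+v')$ to both $v$ and $v'$. For the second, the Beneš network [29] writes any permutation of $\{0,1\}^a$ as $2a-1$ rounds of swaps along single coordinates. Each round has the form $v\leftarrow v+c(v+\mathrm{flip}_i v)$.

Call a register *small* if its individual degrees are below $g$. By interpolation, small registers correspond to arbitrary field-valued vectors on $[b]\times H^r$, and in particular they represent planes. Constants, sums and flips take one step. A product takes one multiplication, followed by $r$ steps that interpolate from $H$ in each variable. Taking $P=2$ proves i).

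For ii), fix a basis $\omega_1,\dots,\omega_\nu$ of the field over $\mathbb F_2$. Every register has a unique expression
$$\sum_{e\in\{0,1\}^r}X^{ge}p_e,\qquad p_e=\sum_{i=1}^\nu\omega_iv_{e,i},$$
where $X^{ge}=\prod_jX_j^{ge_j}$ and the $v_{e,i}$ are small registers representing planes. Thus $B$ registers store $P=2^r\nu B$ planes, or $B\nu bh^r$ bits.

To read $v_{e,i}$, extract $p_e$ from a copy of the register by $r$ quotient or remainder steps. On $H^r$ we have $v_{e,i}=\mathrm{Tr}(\omega_i^*p_e)$, where $(\omega_i^*)$ is the trace-dual basis. The trace takes $\nu-1$ squarings and additions of small registers. To overwrite $v_{e,i}$ by $v'$, add $\omega_iX^{ge}(v_{e,i}+v')$ to the register. Each instruction therefore takes $O(r\nu)$ steps and $O(1)$ scratch registers. ∎

### B. The capacity-achieving scheme

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a constant $c$ with the following property. Let $\beta\in(0,1)$, let $r\ge2$ be an integer, and put*
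$$\lambda=\lceil32\ln(2M\Delta/\beta)\rceil,\qquad U=\lambda^{cr}.$$
*Suppose that $m\ge UM^{3/r}$ and*
$$k\le(N-S-A-\epsilon N)\,m. \tag{6}$$
*Then every program on $k$ bits of depth $\Delta$ has a scheme with error at most $\beta$ in which*

*i) there are at most $U\Delta$ rounds, and each worker spends time at most $Um$ per round;*

*ii) in each round, the master spends time at most $UM^{3/r}$, broadcasts at most $U$ bits, and retains at most $U$ bits;*

*iii) encoding the input and decoding the output take time at most $UM$.*

*Proof.* The implicit constants below do not depend on $c$, which is chosen last.

*Parameters.* Take $\eta=1/\lceil9/\epsilon\rceil$ and $\rho=(S+A)/N$. By (6), we may assume $\rho\le1-\epsilon$. Since $M\ge U$, we have $r\le\lambda$. Let $h$ be the largest power of two with
$$(B_0+1)\lambda h^{r+2}\le\eta M.$$
Then $h^3\le M^{3/r}$ and $M\le2^{O(r)}\lambda h^{r+2}$. For large $c$, the assumption on $m$ gives $h\ge f/\delta$ and
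$$n^{r-1}\ge(h/f)^{r-1}\ge\frac{M}{\lambda^{O(r)}h^3}\ge\frac N\eta. \tag{7}$$

Apply Lemma 3 ii) with $\nu=\lambda$, $b=h^2$ and $B=\lceil k/(\lambda h^{r+2})\rceil\le2^{O(r)}$. The registers form a state with $J=(B+B_0)h^2$ polynomials and at most $k+\eta M$ bits. Insert identity steps so that the directions $j_t$ cycle through $[r]$. The fault-free execution is then a sequence of states $w^1,\dots,w^\tau$ with $\tau\le\lambda^{O(r)}\Delta$, where step $t$ takes $w^t$ to $w^{t+1}$. All later steps are identities.

*Layout.* Distribute $n^{r-1}$ slots evenly among the workers. By (7), each worker has at most a $(1+\eta)/N$ fraction of them. In round $t$, number the $j_{t-1}$-lines by $[n^{r-1}]$, with $j_0$ the cyclic predecessor of $j_1$. Place the $i$-th pieces of all blocks on line $L$ in slot $\pi_i(L)$, using Lemma 2. All slots have the same size. By (2) and (6), a worker holds at most
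$$\frac{(1+\eta)^2}{1-2\eta}\cdot\frac{1-\rho-8\eta}{1-\rho-4\eta}\,m\le m$$
bits. In particular, $(nf)^r\le n^rd\ell^2\le M<2^\lambda$, so a suitable $\gamma$ exists.

*Protocol.* The owner encodes $w^1$ and gives the master a random key and the side information of $\hat w^1=w^1$. In round $t$, the master broadcasts its key and side information. Each worker considers the $j_t$-lines of which it must hold pieces in the next round. It decodes them by Theorem 1, applies step $t$, and computes its pieces.

Let $\hat w^{t+1}$ be the array that would result from decoding every $j_t$-line from the master's view and applying step $t$. The master does not compute this whole array. It draws a fresh key, processes only the at most $(u\lambda)^{r-1}$ lines that meet the new set $Z_1\times\dots\times Z_r$, and keeps the key and the resulting side information.

*Correctness.* Let $F_t$ be the union of those $j_{t-1}$-lines $L$ for which more than $(\rho+2\eta)d$ of the slots $\pi_i(L)$ belong to workers attacked in round $t$. The attacked workers hold at most a $\rho+\eta$ fraction of all slots. Lemma 2 therefore gives $|F_t|\le4n^r/(\eta^2d)$. Define $G_t$ as in Theorem 2.

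We maintain the following invariant. At the start of round $t$, before tampering, all pieces of blocks outside $G_{t-1}$ are correct, and $\hat w^t$ agrees with $w^t$ outside $G_{t-1}$. This holds for $t=1$.

Suppose it holds in round $t$. Then $E=G_{t-1}\cup F_t$ satisfies the hypothesis of Theorem 1 for every reader. The array $\hat w^t$ is defined without the round-$t$ key. That key affects nothing visible to the adversary until it is broadcast, and by then every reader's received word is fixed. Hence the key is uniform conditional on the earlier keys, on $\hat w^t$, on $E$, and on all received words up to round $t$.

By Theorem 1, each reader decodes every $j_t$-line outside $\Psi_{j_t}(E)=G_t$, except with probability (4). If all readers succeed, the invariant holds in round $t+1$.

In round $\tau$, the user takes over. Starting from its own view, it simulates all workers and the master for $r$ identity steps, with no further tampering. Theorem 2 gives $G_{\tau+r-1}=\emptyset$, so the user obtains $w^\tau$ exactly. It then reads off the output by interpolation and evaluation.

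The quantity (4) is at most $2M^2e^{-\lambda/8}$. There are at most $2M$ readers per round and at most $2M\Delta$ real or simulated rounds. The error is thus at most $8M^4\Delta e^{-\lambda/8}\le\beta$.

*Cost.* Decoding, updating and encoding one line takes time $\lambda^{O(r)}hJ$. A worker stores at least $nJ\ge hJ/f$ bits for each line that it processes, so its time is $\lambda^{O(r)}m$. The master's time is $\lambda^{O(r)}hJ\le\lambda^{O(r)}M^{3/r}$. The owner and the user spend time $\lambda^{O(r)}M$. Choosing $c$ large enough gives i)–iii). ∎

**Corollary 1.** *Suppose that (6) holds and $\log(\Delta/\beta)\le(\log M)^{O(1)}$. For sufficiently large $M$:*

*i) If $m=\lceil\exp(C\sqrt{\log N\log\log N})\rceil$ for a large enough constant $C$, then the rounds per layer and the time per worker are $N^{o(1)}$. The master spends time at most $\sqrt m$ per round.*

*ii) If $m\ge N^\zeta$ for a constant $\zeta\in(0,1)$, then each layer takes $(\log M)^{O(1)}$ rounds and time $m(\log M)^{O(1)}$ per worker. The master spends time at most $m^\zeta$ per round and retains $(\log M)^{O(1)}$ bits.*

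*Proof.* For i), take $r=\lceil\sqrt{\log M/\log\log M}\,\rceil$. For ii), take a constant $r>3(1+1/\zeta)/\zeta$. ∎

**Remark 1.** In FLCC, the master's extra evaluations are negligible compared with the work of one worker. In Corollary 1 this holds for everything the master does. In case i), it reads from only $N^{o(1)}$ of the workers in a round, so it could not check them individually. For a single low-degree evaluation with a master that can afford full decoding, FLCC still uses less worker time.

### C. A polylogarithmic master

If a polynomial loss in rate is acceptable, the master can be made much smaller.

**Theorem 4.** *Fix $\epsilon,\zeta\in(0,1)$, let $N$ be sufficiently large, and put $\lambda=\lceil32\ln(2N\Delta/\beta)\rceil$. If $S+A\le(1-\epsilon)N$, then every program on $k\le N^{1-\zeta}$ bits of depth $\Delta$ has a scheme with error at most $\beta$ in which the following are all at most $\lambda^{O(1)}$: the share size $m$, the rounds per layer, the time per round of each worker and of the master, and the user's time per output bit.*

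*Proof.* Let $g$ be the least power of two that is at least $(\log N)^{2/\zeta}$. Let $r\ge1$ be least with $g^r\ge k$, and let $q$ be the least power of two that is at least $500gr/\epsilon^2$. Then
$$q^r\le gk\,(O(\log N))^r\le N^{1-\zeta/2+o(1)}\le\epsilon N/2.$$
Use Lemma 3 i) over $\mathbb F_q$ with $b=1$. The state consists of $O(1)$ polynomials of total degree less than $2gr$. Assign $\lfloor N/q^r\rfloor$ workers to each point of $\mathbb F_q^r$, and let them post the values of the state there. In every round, at least an $\epsilon/2$ fraction of the assigned workers are untouched. The master holds $\lambda$ independent uniform points and the values of the state at them. It broadcasts these in phase 3.

To recover $p(x)$ for a polynomial $p$ of the state, a reader runs one trial for each broadcast point $z$. It draws uniform $\alpha_0\in\mathbb F_q^*$ and $v\in\mathbb F_q^r$, and forms the curve
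$$\psi(\alpha)=x+\frac\alpha{\alpha_0}(z-x)+\alpha(\alpha-\alpha_0)v.$$
For each $\alpha\ne0$, it reads a random worker assigned to $\psi(\alpha)$. The coefficients of $\alpha$ and $\alpha^2$ in $\psi$ are jointly uniform and independent of $\alpha_0$. The workers read are therefore pairwise independent and uniform. By Chebyshev's inequality, at least $\epsilon q/5$ of the values read are correct, except with probability $8/(\epsilon(q-1))<0.1$.

The Guruswami–Sudan algorithm [30] finds in polynomial time all polynomials of degree at most $4gr$ with agreement greater than $\sqrt{4grq}$. In particular, it finds all those with agreement at least $\epsilon q/5$. There are fewer than $\lceil10/\epsilon\rceil$ of the latter. Otherwise, by inclusion–exclusion, that many agreement sets would cover at least $2q-242gr/\epsilon^2>q$ points.

The reader selects a member of this list with value $p(z)$ at $\alpha_0$ and evaluates it at 0. The list is independent of $\alpha_0$. A member other than $p\circ\psi$ thus passes the test with probability at most $44gr/(\epsilon(q-1))<0.1$. Each trial succeeds with probability at least $3/4$, and the majority of the $\lambda$ trials fails with probability at most $e^{-\lambda/8}$.

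The next state at any point depends on $O(g)$ values of the current state. Each worker decodes these values for its own point. The master does so for $\lambda$ fresh secret points. Each output bit is a value of a data polynomial on $H^r$ and is decoded in the same way.

To bound the error, consider an ideal execution in which every decoded value is replaced by the true one. In it, the broadcast points of a round are independent of the tampered strings and of the points being decoded, so the preceding estimate applies. The real and ideal executions coincide until the first decoding error. For large $N$ there are at most $N^2\Delta\lambda$ decodings, and $N^2\Delta\lambda e^{-\lambda/8}\le\beta$. ∎

## VI. Optimality and the Role of Secrecy

The next theorem shows that the rate in (6) is optimal and that a small master helps only if its memory is secret. Parts i) and ii) adapt the standard Singleton and symmetrization arguments, and place no limit on running time.

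**Theorem 5.** *Consider a scheme for the identity program on $k$ bits with error at most $1/4$, whose master has a private state of $\mu$ bits.*

*i) We have $k\le(N-S-A)m+\mu+1$.*

*ii) If the adversary sees the master's state, then $k\le\max\{N-S-2A,0\}\,m+\mu+1$.*

*Conversely:*

*iii) If (6) is replaced by $k\le(N-S-2A-\epsilon N)m$, then Theorem 3 holds with no master and zero error.*

*Proof.* For i) and ii), let the input $X$ be uniform and attack only in the first round. The output is then a randomized function of the tampered strings and the master's state. Any guess of $X$ from a $v$-bit string succeeds with probability at most $2^{v-k}$. Erasing $S$ strings and setting $A$ others to zero proves i).

For ii), erase $S$ strings. Split the rest as $(Y_0,Y_1,Y_2)$, where $Y_0$ contains $\max\{N-S-2A,0\}$ strings and each of $Y_1,Y_2$ contains at most $A$. Let $V$ consist of $Y_0$ and the master's state, and let $v$ be its length. The adversary samples a copy $(X',Y_1',Y_2')$ of $(X,Y_1,Y_2)$, conditionally independent given $V$. With equal probabilities, it replaces $Y_1$ by $Y_1'$ or $Y_2$ by $Y_2'$.

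Let $\hat X$ be the output obtained from $(V,Y_1,Y_2')$. The two copies are exchangeable, so the success probability is
$$\tfrac12\Pr[\hat X=X]+\tfrac12\Pr[\hat X=X']\le\tfrac12+\tfrac12\Pr[X=X']\le\tfrac12+2^{v-k-1}.$$
This is at least $3/4$, and hence $k\le v+1$.

For iii), use the construction of Theorem 3 with $\rho=(S+2A)/N$. Apply Lemma 2 with $\chi=1$ on erased slots, $\chi=2$ on replaced slots, and $\chi=0$ elsewhere. Let $F_t$ be the union of the lines whose average exceeds $\rho+2\eta$. It satisfies the same size bound as before.

The code on each block is a Reed–Solomon code of rate at most $1-\rho-4\eta$. Unique decoding of errors and erasures therefore recovers every block outside $E=G_{t-1}\cup F_t$. Since $2\theta\le\delta$, unique decoding of the threads then recovers every $j_t$-line outside $\Phi_{j_t}(E)\subseteq\Psi_{j_t}(E)$. This deterministic procedure replaces Theorem 1 within the same time bound, and the rest of the proof is unchanged. ∎

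## VII. Conclusion

We showed that Byzantine workers cost asymptotically the same as stragglers for general computation, even if they form a majority and change in every round. The trusted master need not hold or decode the data. It maintains only a short secret sample of the encoded state, which it renews from the corrupted workers themselves. The resulting rate is optimal, and secrecy is exactly what separates it from the unique-decoding rate.

Three questions remain open: whether a polylogarithmic-time master suffices at the optimal rate, whether the master's read positions must be hidden, and how data privacy can be combined with a sublinear master.

## Appendix

*Proof of Lemma 1.* We follow [18]. Put $D=\lfloor\ell n(f-s+1)/s\rfloor$ and consider
$$Q(X,Y_1,\dots,Y_s)=Q_0(X)+\sum_{j=1}^sQ_j(X)Y_j,\qquad\deg Q_j\le D.$$
For each nonempty $\mathcal L_i$, choose at most $\ell$ points that span it affinely. For each chosen point $y=(y_0,\dots,y_{f-1})$ and each $0\le a\le f-s$, require
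$$Q(\gamma^{(i-1)f+a},y_a,\dots,y_{a+s-1})=0.$$
There are at most $\ell n(f-s+1)<(s+1)(D+1)$ homogeneous linear conditions, so a nonzero $Q$ exists. Since $Q$ is affine in the $Y_j$, the conditions hold for all $y\in\mathcal L_i$.

If $p$ has the stated agreement, then $Q(X,p(X),\dots,p(\gamma^{s-1}X))$ has at least $D+h$ roots and degree less than $D+h$. It therefore vanishes identically. We return the affine space of all $p$ of degree less than $h$ satisfying this identity.

If $Q_1=\dots=Q_s=0$, this space is empty. Otherwise let $D'$ be the largest degree among $Q_1,\dots,Q_s$, and let $c_j$ be the coefficient of $X^{D'}$ in $Q_j$. A solution of degree $e$ of the homogeneous equation $\sum_{j\ge1}Q_j(X)p(\gamma^{j-1}X)=0$ must satisfy
$$\sum_{j=1}^sc_j(\gamma^e)^{j-1}=0.$$
The elements $\gamma^e$ with $0\le e<h$ are distinct, so at most $s-1$ degrees are possible. The solution space thus has dimension at most $s-1$. Gaussian elimination solves both linear systems within the stated time. ∎
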